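# HÖLDER STABLE VECTOR EQUILIBRIUM PROBLEMS WITH ONLY TWO HÖLDER SOLUTION BRANCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarization proves the Hölder stability of a weak vector equilibrium problem by covering its solution map with Hölder selections. We show that no such cover need exist when strong quasiconvexity is imposed on each criterion separately and convex-likeness is not assumed. For each $\delta\in(1/2,1)$, we construct in $\ell_2$ a monotone problem with two strongly quasiconvex, $\delta$-Hölder criteria. Its solution map is arc-valued and Hölder continuous with every exponent below one, yet it has exactly two Hölder selections. With Lipschitz criteria in $\mathbb R^d$, $d$ large, the same can happen for selections whose exponent exceeds a constant times $d^{-1/3}\log d$. Conversely, for two continuous, quasimonotone, strongly quasiconvex criteria with Hölder data on a bounded subset of a Hilbert space, the solution map is covered by selections with a logarithmic modulus, provided that the order of quasiconvexity exceeds $\delta$. For Lipschitz criteria and order two, the power of the logarithm is optimal in this quasimonotone class.

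**Keywords.** Hölder selection; Scalarization; Strong quasiconvexity; Vector equilibrium problem.

**2020 Mathematics Subject Classification.** 49K40, 54C65, 90C31.

## 1. Introduction

Equilibrium problems [2] give a common format for optimization problems, variational inequalities and games. A vector equilibrium problem usually has many weak solutions, each representing a compromise between the criteria. There are thus two stability questions: how fast the solution set moves under a perturbation, and how regularly an individual solution can be continued.

Hölder estimates were first obtained from conditions of strong monotonicity type; see, e.g., [3]. Strong convexity took over this role in [4, 5, 6], and Tam [7] weakened it to strong quasiconvexity. For weak solutions, the usual tool is linear [8, 9] or nonlinear [10] scalarization. Anh, Dai, Duy, Linh and Tam [1] combined these lines of work. For a monotone, strongly quasiconvex and convex-like objective map, they wrote the solution map as $S=\bigcup_\xi\Pi_\xi$, with every $\Pi_\xi$ single-valued and Hölder continuous. Such a representation answers both questions at once.

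The strong quasiconvexity in [1] compares all the criteria with the same endpoint of a segment. This forces the solution to be unique (Remark 2.1). To admit conflicting criteria, it is natural to ask only that each criterion be strongly quasiconvex. For vector optimization problems, a Gerstewitz scalarization [11] then still gives a Hölder selection through every solution, even without convex-likeness (Remark 2.2). One might expect some scalarization to do the same for monotone equilibrium problems.

We prove that none does, and we find what remains true. All the results concern two criteria.

- In $\ell_2$, a monotone problem with strongly quasiconvex, $\delta$-Hölder criteria, $1/2<\delta<1$, can have an arc-valued Hölder solution map with only two Hölder selections (Theorem 3.1).
- With Lipschitz criteria in $\mathbb R^d$, $d$ large, there can be only two selections with exponent above $Cd^{-1/3}\log d$ (Theorem 3.2). The exponents in [1] do not depend on the dimension.
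- Under the assumptions of Section 2, with quasimonotonicity in place of monotonicity and order of quasiconvexity $\beta>\delta$, the solution map is covered by selections with modulus $(\log(1/\tau))^{-\delta/(\beta-\delta)}$. In $\mathbb R^d$ they are Hölder continuous with an exponent of order $1/d$ (Theorem 3.3). For $\beta=2$ and $\delta=1$, the power of the logarithm is optimal in the quasimonotone class (Corollary 3.2).

General Hölder multifunctions may have no continuous selection, as Chistyakov and Galkin [12] showed; see [13] for recent developments. Those examples cannot occur here, by Theorem 3.3. We know of no earlier lower bound for selections of the solution maps considered in this paper.

Several ideas come from elsewhere. Our curves are related to vertical curves in the Heisenberg group [14], and we superpose scales as Assouad [15] did. The extension in Lemma 3.1 adapts, in dual form, the convex extension formula of Azagra, Le Gruyer and Mudarra [16]. Convex extension was used in [17] to realize curves as gradient flows. The positive result uses an ordering argument of Michael [18], the Hilbert matrix as in Kwapień and Pełczyński [19], and a parametrization in the spirit of Morse [20].

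Section 2 fixes the problem and the assumptions. Section 3 contains the constructions, followed by the positive result. Section 4 lists the gaps that remain.

## 2. Preliminaries

All Hilbert spaces are real, and $\mathscr H$ is the Pompeiu–Hausdorff distance. On $\mathbb C^p$ we use $\langle a,b\rangle=\operatorname{Re}\sum\bar a_jb_j$ and the antisymmetric form $\Omega(a,b)=\langle\mathrm ia,b\rangle=\operatorname{Im}\sum\bar a_jb_j$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed data, but not on points or parameter values.

### 2.1. Statement of the problem

Let $A$ be a bounded convex subset of a Hilbert space $X$, and let $\Lambda,M$ be nonempty subsets of normed spaces. Let $K:\Lambda\rightrightarrows A$ have nonempty compact convex values, and let $f=(f_1,f_2):A\times A\times M\to\mathbb R^2$ satisfy $f(x,x,\mu)=0$. We study the following problem.

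**(WEP)** Find $\bar x\in K(\lambda)$ such that $f(\bar x,y,\mu)\notin-\operatorname{int}\mathbb R^2_+$ for all $y\in K(\lambda)$.

Its solution set is $S(\lambda,\mu)$, or $S(\mu)$ when $K\equiv A$.

### 2.2. Convexity and monotonicity assumptions

A function $g:A\to\mathbb R$ is *$h.\beta$-strongly quasiconvex* if, for all $y_1,y_2\in A$ and $t\in(0,1)$,
$$g((1-t)y_1+ty_2)\le\max\{g(y_1),g(y_2)\}-ht(1-t)\|y_1-y_2\|^\beta .$$
It is *strongly convex* if the maximum can be replaced by $(1-t)g(y_1)+tg(y_2)$.

The following conditions are required for $i=1,2$ and all values of the variables. All constants are positive, except that $0\le\theta<\beta$.

- **(A1)** $\mathscr H(K(\lambda),K(\lambda'))\le l\|\lambda-\lambda'\|^\alpha$.
- **(A2)** $f_i(x,\cdot,\mu)$ is $h.\beta$-strongly quasiconvex, and $|f_i(x,y,\mu)-f_i(x,y',\mu)|\le m\|y-y'\|^\delta$.
- **(A3)** $f_i(x,y,\mu)+f_i(y,x,\mu)\le0$ (monotonicity).
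- **(A4)** $|f_i(x,y,\mu)-f_i(x,y,\mu')|\le n\|\mu-\mu'\|^\gamma\|x-y\|^\theta$ for $x\ne y$.
- **(A5)** $f_i(\cdot,y,\mu)$ is continuous.

Conditions (A1)–(A4) are conditions (i)–(iv) of [1, Theorem 3.1], read componentwise. We use (A5) in place of an existence assumption. We also consider the following weakening of (A3).

- **(A3′)** $\min\{f_i(x,y,\mu),f_i(y,x,\mu)\}\le0$ (quasimonotonicity).

**Remark 2.1.** In [1, Definition 2.3], the same point, $y_1$ or $y_2$, must serve in the quasiconvexity inequality for both components. Assume this together with (A2) and (A3), and suppress the parameters. Let $x\in S$, $y\in K\setminus\{x\}$ and $y_t=(1-t)x+ty$. The endpoint $x$ cannot serve, since $f(x,y_t)\notin-\operatorname{int}\mathbb R^2_+$. Hence
$$f_i(x,y)\ge f_i(x,y_t)+ht(1-t)\|x-y\|^\beta,\qquad i=1,2 .$$
Letting $t\to0$ gives $f_i(x,\cdot)\ge0$ on $K$, and then $t=1/2$ gives $f_i(x,y)>0$. By (A3), $f_i(y,x)<0$ for both $i$. Thus $S=\{x\}$.

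### 2.3. Selections and related concepts

By a *modulus* $\omega$ we mean one of the functions
$$\tau^\kappa\quad(\kappa>0),\qquad\omega_r(\tau):=\big(\log(2+1/\tau)\big)^{-r}\quad(r>0).$$
Each is increasing and satisfies $\omega(B\tau)=O(\omega(\tau))$ for fixed $B>0$. A map $\sigma$ is *$\omega$-continuous* if $\|\sigma(a)-\sigma(a')\|\le C\omega(\|a-a'\|)$ for $a\ne a'$. A bounded Hölder map is $\omega_r$-continuous for every $r$. A *selection*, or *branch*, of $S$ is a single-valued map whose graph lies in that of $S$.

**Remark 2.2.** Under (A1)–(A5), a Hölder selection passes through each $x_0\in S(\lambda_0,\mu_0)$ in two familiar cases. Both follow from the scalar case of [1, Theorem 3.1]: a solvable scalar problem satisfying (A1)–(A4) has a single-valued Hölder solution map.

(a) If the components are strongly convex, separation shows that $x_0$ solves the scalar problem for some convex combination of $f_1$ and $f_2$.

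(b) If $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$, then $x_0$ minimizes $\max_if_i(x_0,\cdot,\mu_0)$ on $K(\lambda_0)$. For every $\mu$, the function $\max_if_i(x_0,\cdot,\mu)$ is strongly quasiconvex, and its minimizer on $K(\lambda)$ belongs to $S(\lambda,\mu)$.

We need three classical facts.

**Lemma 2.1.** (a) (See [21]) *Let $K$ be nonempty, compact and convex. Suppose that $T:K\rightrightarrows K$ has convex values, that each set $\{x\mid y\in T(x)\}$ is open in $K$, and that $x\notin T(x)$ for all $x$. Then $T$ has an empty value.*

(b) (See [22]) *The average of $p$ independent random variables with values in $[-1,1]$ exceeds its expectation by at least $\eta>0$ with probability at most $e^{-p\eta^2/2}$.*

(c) (Hilbert's inequality) *For finitely many vectors $y_i,v_j$ of a Hilbert space, indexed by integers,*
$$\Big|\sum_{i,j}\frac{\langle v_j,y_i\rangle}{i-j-1/2}\Big|\le\pi\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

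Part (c) holds because the numbers $1/(k-1/2)$ are the Fourier coefficients of $\pi\mathrm ie^{\mathrm it/2}$ on $(0,2\pi)$.

## 3. Continuity of Selections of the Solution Maps

### 3.1. Problems with only two Hölder selections

We couple two curves, each too rough to be traversed with a given modulus. At every small scale, one of them is nearly Lipschitz. The solution set can use whichever curve suits the scale, whereas a selection must make one choice for all scales.

**Definition 3.1.** Let $q\ge2$, let $H$ be a Hilbert space, and let $z,\nu:[0,1]\to H$ be continuous. For $s\le t$, write $\Delta z=z(t)-z(s)$, and similarly for other maps.

(a) The pair $(z,\nu)$ is *$q$-admissible* if, for some $c>0$ and all $s\le t$,
$$\min\{\langle\nu(s),\Delta z\rangle,\langle\nu(t),\Delta z\rangle\}\ge c\big(\|\Delta z\|^2+\|\Delta\nu\|^q\big).$$

(b) It is *$\omega$-rough* if
$$\limsup_{\tau\downarrow0}\ \frac{1}{\omega(\tau)}\min_{0\le s\le1-\tau}\|z(s+\tau)-z(s)\|=\infty .$$

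(c) Its *oscillation* is $\operatorname{osc}(\varepsilon)=\sup_{0\le t-s\le\varepsilon}(\|\Delta z\|+\|\Delta\nu\|)$. Two pairs are *complementary* if, for every $a\in(0,1)$, their oscillations satisfy $\min\{\operatorname{osc}^0(\varepsilon),\operatorname{osc}^1(\varepsilon)\}=O(\varepsilon^a)$ as $\varepsilon\to0$.

**Lemma 3.1.** *Let $(z^0,\nu^0)$ and $(z^1,\nu^1)$ be complementary, $q$-admissible and $\omega$-rough pairs in $H^0$ and $H^1$. Put $X=H^0\oplus H^1$ and $M=[0,1/2]$. There are a compact convex set $A\subset X$ and two objective maps $f,u$ such that, with $K\equiv A$, the following hold.*

(a) *$f$ satisfies* (A1)–(A5) *with $\beta=2$, $\delta=\theta=\frac12+\frac1q$ and every $\gamma<\delta/q$.*

(b) *$u$ has strongly convex components and satisfies* (A1), (A2), (A3′), (A4), (A5) *with $\beta=2$, $\delta=\theta=1$ and every $\gamma<1/q$.*

(c) *$f$ and $u$ have the same solution map $S$. Its values are arcs with common endpoints $x_-\ne x_+$, and it is Hölder continuous with every exponent below one.*

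(d) *On each nondegenerate interval $J\subset M$, the only $\omega$-continuous selections of $S$ are the constants $x_-$ and $x_+$.*

*Proof.* **Step 1. The arcs.** For $\mu\in M$, the map $\varphi_\mu(t)=t+\mu t(1-t)$ is an increasing bijection of $[0,1]$ with derivative at least $1/2$. Put
$$z_\mu(t)=\big(z^0(t),z^1(\varphi_\mu(t))\big),\qquad\nu_\mu(t)=\big(\nu^0(t),\nu^1(\varphi_\mu(t))\big).$$
After multiplying $\nu^0$ and $\nu^1$ by a large constant, we have, uniformly in $\mu$,
$$\min\{\langle\nu_\mu(s),\Delta z_\mu\rangle,\langle\nu_\mu(t),\Delta z_\mu\rangle\}\ge\|\Delta z_\mu\|^2+c\|\Delta\nu_\mu\|^q.\tag{3.1}$$
Let $A$ be the closed convex hull of all the points $z_\mu(t)$. It is compact. The values of $z_\mu$ and $\nu_\mu$ at $0$ and $1$ do not depend on $\mu$. With $x_-=z_\mu(0)$ and $x_+=z_\mu(1)$, (3.1) therefore gives
$$\langle\nu_\mu(0),x-x_-\rangle\ge0\ge\langle\nu_\mu(1),x-x_+\rangle\qquad(x\in A).\tag{3.2}$$

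For $\mu,\mu'\in M$, let $\varepsilon=\min\{\operatorname{osc}^0(|\mu-\mu'|),\operatorname{osc}^1(|\mu-\mu'|)\}$. There is an increasing homeomorphism $\psi$ of $[0,1]$ such that
$$\|z_\mu(t)-z_{\mu'}(\psi(t))\|+\|\nu_\mu(t)-\nu_{\mu'}(\psi(t))\|\le\varepsilon\qquad(0\le t\le1).\tag{3.3}$$
Indeed, $\psi=\mathrm{id}$ matches the first coordinates, and $\psi=\varphi_{\mu'}^{-1}\circ\varphi_\mu$ matches the second. In either case, the argument of the other coordinate moves by at most $|\mu-\mu'|$.

**Step 2. Extension of $\nu_\mu$ to a field on $A$.** Put $w_\mu=\nu_\mu-z_\mu$. Since $A$ is bounded and $q\ge2$, there is $b>0$ such that
$$\langle\nu_\mu(t),\Delta z_\mu\rangle\ge\tfrac12\|\Delta z_\mu\|^2+b\|\Delta w_\mu\|^q.\tag{3.4}$$
The function $Q(x,w)=\frac12\|x\|^2+\langle w,x\rangle$ satisfies
$$Q(y,w)-Q(x,w)=\langle x+w,y-x\rangle+\tfrac12\|y-x\|^2.\tag{3.5}$$
For $t\ge0$ and $w\in X$, define
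$$V_{\mu,t}(w)=\max_{0\le s\le\min\{t,1\}}\big\{Q(z_\mu(s),w)+b\|w-w_\mu(s)\|^q\big\}+\max\{t-1,0\}.$$
This is nondecreasing in $t$.

For $x\in A$, the function $\Theta=V_{\mu,t}-Q(x,\cdot)$ is continuous, convex and coercive. The parallelogram law and $q\ge2$ give $\|\frac{a+a'}2\|^q+\|\frac{a-a'}2\|^q\le\frac12(\|a\|^q+\|a'\|^q)$, and hence
$$\Theta\Big(\frac{w+w'}2\Big)\le\frac{\Theta(w)+\Theta(w')}2-2^{-q}b\|w-w'\|^q.$$
Since $z_\mu$ and $w_\mu$ are uniformly bounded, the minimizer of $\Theta$ lies in a ball $B$ independent of $\mu,t,x$. Consequently, $\min\Theta$ is continuous in $t$. It tends to $\infty$ as $t\to\infty$. At $t=0$ it is at most $\Theta(w_\mu(0))$, which is nonpositive by (3.2) and (3.5). Hence it vanishes for some $t$. With $b'=2^{1-q}b$, we obtain a pair $(t,w)$ such that
$$V_{\mu,t}(w)=Q(x,w),\qquad V_{\mu,t}(w')\ge Q(x,w')+b'\|w-w'\|^q\quad(w'\in X).\tag{3.6}$$

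Suppose that $(t,w)$ satisfies (3.6) for $x$, that $(t',w')$ satisfies it for $y$, and that $t\le t'$. Then
$$Q(y,w')=V_{\mu,t'}(w')\ge V_{\mu,t}(w')\ge Q(x,w')+b'\|w-w'\|^q.$$
By (3.5),
$$\langle y+w',x-y\rangle\le-\tfrac12\|x-y\|^2-b'\|w-w'\|^q.\tag{3.7}$$
Taking $x=y$ shows that $w$ is determined by $(x,\mu)$. Define $F_1(x,\mu)=x+w$. This field is bounded, so (3.7) shows that it is continuous in $x$.

For $x=z_\mu(t)$, the pair $(t,w_\mu(t))$ satisfies (3.6). The inequality follows by taking $s=t$ in the maximum, and the equality follows from (3.4) and (3.5). Thus $F_1(z_\mu(t),\mu)=\nu_\mu(t)$.

To compare two parameters, extend $\psi$ by the identity on $[1,\infty)$. By (3.3), $|V_{\mu,t}-V_{\mu',\psi(t)}|\le C\varepsilon$ on $B$. Let $(t,w)$ and $(t',w')$ satisfy (3.6) for the same $x$ at $\mu$ and $\mu'$. By symmetry, we may assume that $\psi(t)\le t'$. Then
$$Q(x,w')=V_{\mu',t'}(w')\ge V_{\mu,t}(w')-C\varepsilon\ge Q(x,w')+b'\|w-w'\|^q-C\varepsilon .$$
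Therefore
$$\|F_1(x,\mu)-F_1(x,\mu')\|\le C\varepsilon^{1/q}.\tag{3.8}$$

The reversed pairs $(z_\mu(1-t),-\nu_\mu(1-t))$ also satisfy (3.1)–(3.3), with $x_-$ and $x_+$ exchanged. They give a field $F_2$ with the same estimates and with $F_2(z_\mu(t),\mu)=-\nu_\mu(t)$.

**Step 3. The objective maps.** Put
$$u_i(x,y,\mu)=\langle F_i(x,\mu),y-x\rangle+\tfrac14\|y-x\|^2 .$$
In $y$, this function is uniformly Lipschitz and strongly convex with $h=1/4$, $\beta=2$. Fix $i$ and $\mu$, and write
$$w=F_i(x,\mu)-x,\qquad w'=F_i(y,\mu)-y,\qquad R=\tfrac14\|x-y\|^2+b'\|w-w'\|^q.$$
By (3.7),
$$\min\{u_i(x,y,\mu),u_i(y,x,\mu)\}\le-R.\tag{3.9}$$
Together with (3.8) and complementarity, this proves (b).

Let $\delta=\frac12+\frac1q$. For a constant $C_0$,
$$u_i(x,y,\mu)+u_i(y,x,\mu)=-\langle w-w',x-y\rangle-\tfrac12\|x-y\|^2\le\|w-w'\|\,\|x-y\|\le C_0R^\delta .$$
Define $\chi(v)=v-C_0\max\{-v,0\}^\delta$ and $f_i=\chi\circ u_i$. The last estimate and (3.9) give (A3). Since $\chi(v)-\chi(v')\ge v-v'$ for $v\ge v'$, the function $f_i(x,\cdot,\mu)$ is strongly quasiconvex with $h=1/4$, $\beta=2$. Since $\chi$ is $\delta$-Hölder on bounded sets, the rest of (a) follows from (b).

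**Step 4. The solution sets.** The functions $f_i$ and $u_i$ have the same sign, so the solution maps coincide. If $x=z_\mu(t)$, then $u_1(x,y,\mu)+u_2(x,y,\mu)=\frac12\|x-y\|^2\ge0$, so $x\in S(\mu)$.

Conversely, let $x\in A$. By (3.2) and continuity, there is $y=z_\mu(t)$ with $\langle\nu_\mu(t),x-y\rangle=0$. If $x\ne y$, then $u_i(y,x,\mu)>0$ for both $i$, and (3.9) gives $u_i(x,y,\mu)<0$ for both $i$. Hence $S(\mu)=z_\mu([0,1])$. Its Hölder continuity follows from (3.3).

It remains to see that $z^0$ is injective. Suppose that $z^0(s)=z^0(t)$ and $s<t'<t$. The numbers $\langle\nu^0(t'),z^0(t')-z^0(s)\rangle$ and $\langle\nu^0(t'),z^0(t)-z^0(t')\rangle$ have sum zero, so admissibility gives $z^0(t')=z^0(s)$. Thus $z^0$ is constant on $[s,t]$, contrary to roughness. This proves (c).

**Step 5. The selections.** Let $\mu\mapsto z_\mu(t(\mu))$ be an $\omega$-continuous selection on $J$. The function $t(\cdot)$ is continuous, since $z^0$ is a homeomorphism onto its image.

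Suppose that two values of $t(\cdot)$ differ by $a>0$. For $0<\tau\le a$, there are at least $a/(2\tau)$ nonoverlapping subintervals of $J$ between whose endpoints $t(\cdot)$ changes by exactly $\tau$. One of them has length at most $\tau/a$. Hence
$$\min_s\|z^0(s+\tau)-z^0(s)\|\le C\omega(\tau/a)=O(\omega(\tau)),$$
contrary to roughness. So $t(\mu)$ is a constant $t$. The same argument applied to $z^1$ shows that $t+\mu t(1-t)$ is constant on $J$. Thus $t\in\{0,1\}$, which proves (d). □

The next lemma supplies the building block. Its constant $\eta$ deteriorates only logarithmically with the frequency bound $N$.

**Lemma 3.2.** *Let $L\ge4$ be even, $N=2^L$, $\eta=1/(9L)$ and $p=500L^3$. There is a map $E$ from $\mathbb R$ to the unit sphere of $\mathbb C^p$ such that, for $\tau=t-s\ge0$,*

(a) $\|E(t)-E(s)\|\le2\min\{1,N\tau\}$;

(b) $\Omega(E(s),E(t))\ge\eta\min\{1,N\tau\}$ *if $\tau\le1$;*

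(c) $\|E(t)-E(s)\|\ge1/2$ *if $\tau=N^{-1/2}$.*

*Proof.* Choose $j$ uniformly in $\{1,\dots,L\}$, and then $k$ uniformly in $[0,2^j]$. For $\tau\in[1/N,1]$, some number $2^j\tau$ lies in $[1,2]$, where $(1-\cos x)/x\ge1/3$. Hence
$$\mathbb E\sin(k\tau)=\frac1L\sum_{j=1}^L\frac{1-\cos(2^j\tau)}{2^j\tau}\ge3\eta .$$
For $\tau_0=N^{-1/2}$,
$$\mathbb E\cos(k\tau_0)=\frac1L\sum_{j=1}^L\frac{\sin(2^j\tau_0)}{2^j\tau_0}\le\frac{L/2+1}{L}\le\frac34 .$$

Take independent copies $k_1,\dots,k_p$ of $k$, and put $W(\tau)=\frac1p\sum_j\sin(k_j\tau)$. The grid in $[1/N,1]$ with first point $1/N$ and mesh $\eta/N$ has at most $9LN$ points. We have $p\eta^2/2>3L$ and $9LN+1\le19^L<e^{3L}$. By Lemma 2.1(b), there is a choice of the $k_j$ with $W\ge2\eta$ on the grid and $\frac1p\sum_j\cos(k_j\tau_0)\le7/8$.

Since $W$ is $N$-Lipschitz, $W\ge\eta$ on $[1/N,1]$. It is concave on $[0,1/N]$ and vanishes at $0$, so $W(\tau)\ge\eta N\tau$ there. Now put $E(t)=p^{-1/2}(e^{\mathrm ik_jt})_{j\le p}$. This map is $N$-Lipschitz, and
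$$\Omega(E(s),E(t))=W(\tau),\qquad\|E(t)-E(s)\|^2=2-\frac2p\sum_j\cos(k_j\tau).$$
The three assertions follow. □

**Theorem 3.1.** *Let $q>2$. There are a compact convex set $A\subset\ell_2$ and objective maps $f,u$ with properties* (a)–(c) *of Lemma 3.1 such that, for every $r>q/(q-2)$ and every nondegenerate interval $J\subset[0,1/2]$, the only $\omega_r$-continuous selections of $S$ on $J$ are the constants $x_-$ and $x_+$.*

*In particular, for every $\delta\in(1/2,1)$, some problem satisfying* (A1)–(A5) *with $\beta=2$ has an arc-valued solution map that is Hölder continuous with every exponent below one and has exactly two Hölder selections.*

*Proof.* Put $r_0=q/(q-2)$, $L_1=4$, $N_j=2^{L_j}$ and $L_j=N_{j-1}^{\,j}$ for $j\ge2$. Let $E_j$ be given by Lemma 3.2 with $L=L_j$, and set
$$a_j=(jL_j)^{-r_0},\qquad b_j=a_jL_j .$$
The sequence $(b_j)$ decreases, and $b_{j+1}/b_j\to0$. For $\iota\in\{0,1\}$, define
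$$z^\iota(t)=(a_jE_j(t))_{j\equiv\iota\ (\mathrm{mod}\ 2)},\qquad\nu^\iota(t)=(\mathrm ib_jE_j(t))_{j\equiv\iota\ (\mathrm{mod}\ 2)}.$$
These are continuous maps into a Hilbert sum isometric to $\ell_2$. We check the hypotheses of Lemma 3.1, whose construction does not depend on $\omega$.

**Step 1. Admissibility.** Let $g_j=\min\{1,N_j(t-s)\}$ and $G=\sum_{j\equiv\iota}a_j^2g_j$. By Lemma 3.2,
$$\langle\nu^\iota(s),\Delta z^\iota\rangle=\langle\nu^\iota(t),\Delta z^\iota\rangle=\sum_{j\equiv\iota}a_j^2L_j\,\Omega(E_j(s),E_j(t))\ge\frac G9,$$
and $\|\Delta z^\iota\|^2\le4G$. Since $b_j^2=j^{-2}a_j^{4/q}$ and $g_j\le1$,
$$\|\Delta\nu^\iota\|^2\le4\sum_{j\equiv\iota}j^{-2}(a_j^2g_j)^{2/q}\le8G^{2/q}.$$
Both pairs are therefore $q$-admissible.

**Step 2. Roughness.** Let $j\equiv\iota$ and $t-s=\tau_j:=2^{-L_j/2}$. Then $\|\Delta z^\iota\|\ge a_j/2$, while $\omega_r(\tau_j)\le CL_j^{-r}$. For $r>r_0$, we have $a_jL_j^r=j^{-r_0}L_j^{r-r_0}\to\infty$. So both pairs are $\omega_r$-rough.

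**Step 3. Complementarity.** For small $\varepsilon$, choose $j\ge2$ with $b_{j+1}\le\varepsilon<b_j$. The pair that omits the index $j$ has oscillation at most
$$4N_{j-1}\varepsilon\sum_{k<j}b_k+4\sum_{k>j}b_k\le CN_{j-1}\varepsilon .$$
Since $\varepsilon<L_j^{1-r_0}$, we have $N_{j-1}=L_j^{1/j}\le\varepsilon^{-1/(j(r_0-1))}$. As $j\to\infty$ when $\varepsilon\to0$, the pairs are complementary. □

**Corollary 3.1.** *On no nondegenerate interval is the map $S$ of Theorem 3.1 the union of the solution maps of a family of scalar problems that are solvable throughout that interval and satisfy* (A1)–(A4). *This holds even if the constants and exponents vary within the family.*

*Proof.* By the scalar result recalled in Remark 2.2, each of these maps would be a Hölder selection. Their union would be contained in $\{x_-,x_+\}$. □

We now turn to Lipschitz criteria in finite dimensions.

**Theorem 3.2.** *Let $L\ge4$ be even, $d=2000L^3+2$ and*
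$$\kappa_L=\frac{2\log_2(180L)}{L}=O(d^{-1/3}\log d).$$
*There is a problem in $\mathbb R^d$, with $K\equiv A$ and $M=[0,1/2]$, satisfying* (A1)–(A5) *with $\beta=2$, $\delta=\theta=1$ and every $\gamma<1/2$, whose solution map is arc-valued and Hölder continuous with every exponent below one. For every $\kappa>\kappa_L$, this map has exactly two $\kappa$-Hölder selections on each nondegenerate subinterval of $M$.*

*Proof.* Take $E,N,\eta,p$ from Lemma 3.2, and put $\rho=\eta/20$. Then $N^{-\kappa_L}=\rho^2$.

**Step 1. Admissibility.** Let $(v_k)_{k\ge1}$ satisfy $v_1=1$ and $1\le v_{k+1}\le Nv_k$. Put
$$Z_k(t)=\rho^kE(v_kt),\qquad Z=\sum_kZ_k,\qquad\sigma=\sum_{k<k'}\Omega(Z_{k'},Z_k).$$
In $\mathbb R\times\mathbb C^p$, define $z=(\sigma,Z)$ and $\nu=(1,\mathrm iZ)$. Both $\langle\nu(s),\Delta z\rangle$ and $\langle\nu(t),\Delta z\rangle$ are equal to
$$\Delta\sigma+\Omega(Z(s),Z(t))=\sum_k\Omega(Z_k(s),Z_k(t))-\sum_{k<k'}\Omega\big(\Delta Z_k,Z_{k'}(s)+Z_{k'}(t)\big).\tag{3.10}$$
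Let $g_k=\min\{1,Nv_k(t-s)\}$ and $G=\sum_k\rho^{2k}g_k$. Since $\|\Delta Z_k\|\le2\rho^kg_k$, the last sum in (3.10) has absolute value at most $8\rho G$.

Call $k$ *good* if $v_k(t-s)\le1$, and *bad* otherwise. The index $1$ is good. If $k$ is good and $k+1$ is bad, then $g_k=1$. Summing over the runs of consecutive bad indices gives
$$\sum_{k\text{ bad}}\rho^{2k}\le\frac{\rho^2}{1-\rho^2}G\le\rho G .$$
We apply Lemma 3.2(b) to the good indices and the bound $-\rho^{2k}$ to the bad ones. The first sum on the right of (3.10) is then at least $(\eta-2\rho)G$. Therefore
$$\langle\nu(s),\Delta z\rangle=\langle\nu(t),\Delta z\rangle\ge(\eta-10\rho)G=\eta G/2.\tag{3.11}$$
Both $\|\Delta Z\|$ and $|\Delta\sigma|$ are at most $\sum_k\|\Delta Z_k\|$. Hence
$$\|\Delta z\|+\|\Delta\nu\|\le6\sum_k\rho^kg_k\le6\sum_k\min\{\rho^k,G\rho^{-k}\}\le24\sqrt G.\tag{3.12}$$
Thus $(z,\nu)$ is $2$-admissible.

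**Step 2. Roughness.** For $\iota\in\{0,1\}$, let $(z^\iota,\nu^\iota)$ correspond to the following sequence: for $j\ge1$ and $j!\le k<(j+1)!$,
$$v_k=\begin{cases}N^{k-j!},&j\equiv2\iota\pmod4,\\1,&\text{otherwise}.\end{cases}$$
Take $j\equiv2\iota\pmod 4$, $k=(j+1)!-1$ and $t-s=\tau:=N^{-j\cdot j!}$. Then $g_k=1$. Since $\|\nu^\iota\|\le2$, (3.11) gives
$$\|\Delta z^\iota\|\ge\frac\eta4\rho^{2(j+1)!}=\frac\eta4\tau^{\kappa_L(1+1/j)}.$$
Both pairs are thus rough for every modulus $\tau^\kappa$ with $\kappa>\kappa_L$.

**Step 3. Complementarity.** Let $\varepsilon=\rho^x$ with $x\ge2$, and choose an odd $j$ with $(j+1)!\le x<(j+3)!$. One of the two sequences has $v_k=1$ for $j!\le k<(j+3)!$. For that sequence, $Nv_k\le N^{j!}$ whenever $k<(j+3)!$. The first inequality in (3.12) bounds the oscillation of the corresponding pair by
$$6N^{j!}\varepsilon+12\rho^{(j+3)!}\le18N^{x/(j+1)}\varepsilon=18\,\varepsilon^{1-2/(\kappa_L(j+1))}.$$
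Since $j\to\infty$ as $\varepsilon\to0$, the pairs are complementary. Lemma 3.1 with $q=2$ gives the required problem in dimension $2(2p+1)=d$. □

**Remark 3.1.** For the data of Theorem 3.2, the exponent $\gamma/(\beta-\theta)$ of [1, Theorem 3.1] would be any number below $1/2$. Since $\kappa_L\to0$, no positive exponent depending only on $\alpha,\beta,\gamma,\delta,\theta$ can replace it in the componentwise setting.

### 3.2. Selections with a logarithmic modulus

In this subsection we assume (A1), (A2), (A3′), (A4), (A5) and $\beta>\delta$. We fix $D>\operatorname{diam}A$. In the two lemmas, the parameters are fixed and suppressed.

**Lemma 3.3.** (a) *If $x\in S$ and $y\in K$, then $\max_if_i(x,y)\ge\frac h4\|x-y\|^\beta$.*

(b) *$S$ is nonempty, compact and connected. For each $x\in K$, there is $y\in S$ with $\min_if_i(y,x)\ge\frac h4\|x-y\|^\beta$.*

(c) *The relation $x\prec y$ defined by $f_1(x,y)>0$ is a strict linear order on $S$ with a least element. If $x\preceq y$, then*
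$$f_1(y,x)\le0,\qquad f_2(x,y)\le0,\qquad f_1(x,y)\ge\tfrac h4\|x-y\|^\beta .$$

*Proof.* (a) For some $i$,
$$0\le f_i\big(x,\tfrac{x+y}2\big)\le\max\{0,f_i(x,y)\}-\tfrac h4\|x-y\|^\beta .$$

(b) Put $U_i(x)=\{y\in K\mid f_i(x,y)<0\}$. By (A5), the set $S=\{x\in K\mid U_1(x)\cap U_2(x)=\emptyset\}$ is closed. Lemma 2.1(a) gives a point $a_i$ with $U_i(a_i)=\emptyset$, and $a_i\in S$. As in (a), $f_i(a_i,y)\ge\frac h4\|a_i-y\|^\beta$ on $K$. By (A3′), $a_i$ is the only point where $U_i$ is empty.

Suppose that $a_1$ and $a_2$ lie in different components of the compact set $S$. Then $S$ is covered by disjoint relatively open sets $O_1,O_2\subset K$ with $a_i\in O_i$. Let $T=U_2$ on $O_1$, $T=U_1$ on $O_2$, and $T=U_1\cap U_2$ elsewhere. This map satisfies the hypotheses of Lemma 2.1(a) and has no empty value, a contradiction. So one component $\Sigma$ of $S$ contains both points.

For $x\in K$, consider the two closed sets $\{y\in\Sigma\mid f_i(y,x)\ge\frac h4\|x-y\|^\beta\}$. They contain $a_1$ and $a_2$, respectively, and cover $\Sigma$ by (a). Hence they have a common point $y$. If $y\ne x$, then (A3′) gives $f_i(x,y)\le0$ for both $i$, and $x\notin S$ by (a). Thus $S=\Sigma$, and (b) follows.

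(c) For distinct $x,y\in S$, part (a) gives $f_i(x,y)>0$ and $f_j(y,x)>0$ for some $i,j$. By (A3′), any such $i$ and $j$ differ. Hence exactly one of $x\prec y$ and $y\prec x$ holds, and the three inequalities follow.

Suppose that $x\prec y\prec z\prec x$. The set $\{w\in S\mid x\prec w\prec z\}$ is nonempty and open in $S$. Its complement is $\{w\mid w\prec x\}\cup\{w\mid z\prec w\}$, which is also nonempty and open. This contradicts (b), so $\prec$ is transitive. The least element is $a_1$. □

A *chain* is a finite nondecreasing sequence in $S$. Let $P(s)$ be the supremum, over all chains, of the number of steps of length at least $s$.

**Lemma 3.4.** *For $0<s\le D$, we have $\log(1+P(s))\le Cs^{1-\beta/\delta}$. If $\dim X=d$, then also $1+P(s)\le Cs^{-d\beta/\delta}$. The constants do not depend on the parameters.*

*Proof.* Let $x\preceq y$, $a\in\operatorname{conv}\{w\in S\mid w\preceq x\}$ and $b\in\operatorname{conv}\{w\in S\mid y\preceq w\}$. For $v\in\{x,y\}$, Lemma 3.3(c) and quasiconvexity give $f_1(v,a)\le0$ and $f_2(v,b)\le0$. By Lemma 3.3(a) and (A2), $\frac h4\|v-a\|^\beta\le m\|a-b\|^\delta$. One choice of $v$ has $\|v-a\|\ge\|x-y\|/2$, so
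$$\|a-b\|\ge c\|x-y\|^{\beta/\delta}.\tag{3.13}$$

Consider a chain with $k\ge1$ steps of length at least $s$. Let $y_0,\dots,y_{k-1}$ be the starting points of these steps, and let $y_k$ be the last point of the chain. By (3.13), the convex hulls of $\{y_0,\dots,y_j\}$ and $\{y_{j+1},\dots,y_k\}$ are at distance at least $g:=cs^{\beta/\delta}$. In particular, the points $y_i$ are $g$-separated, and a volume comparison gives the finite-dimensional bound.

Suppose next that the chain lies in a ball of radius $R$, whose center we take as the origin. Separating the two hulls gives unit vectors $v_j$ and numbers $|c_j|\le R$ such that $\langle v_j,y_i\rangle-c_j$ has the sign of $i-j-1/2$ and absolute value at least $g/2$. For each $j$, we have $\sum_{i=0}^k|i-j-1/2|^{-1}\ge\log(k+1)$. Two applications of Lemma 2.1(c) yield
$$\frac g2\,k\log(k+1)\le\sum_{i=0}^k\sum_{j=0}^{k-1}\frac{\langle v_j,y_i\rangle-c_j}{i-j-1/2}\le2\pi R\sqrt{k(k+1)} .$$
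Thus $k+1\le e^{18R/g}$.

Finally, cut an arbitrary chain into consecutive groups, starting a new group at the first point whose distance from the first point of the current group is at least $2s$. There are at most $1+P(2s)$ groups, and each lies in a ball of radius $2s$. Hence
$$1+P(s)\le(1+P(2s))\exp(Cs^{1-\beta/\delta}).$$
Since $P(s)=0$ for $s\ge D$ and $\beta>\delta$, iteration completes the proof. □

**Theorem 3.3.** *Assume* (A1), (A2), (A3′), (A4), (A5) *and $\beta>\delta$. There are maps $\Pi_\xi:\Lambda\times M\to A$, $\xi\in[0,1]$, such that*
$$S(\lambda,\mu)=\{\Pi_\xi(\lambda,\mu)\mid\xi\in[0,1]\}$$
*and, with $\tau=\|\lambda-\lambda'\|+\|\mu-\mu'\|>0$ and $C$ independent of $\xi$,*
$$\|\Pi_\xi(\lambda,\mu)-\Pi_\xi(\lambda',\mu')\|\le C\big(\log(2+1/\tau)\big)^{-\delta/(\beta-\delta)}.$$
*If $\dim X=d<\infty$, these maps are also Hölder continuous, uniformly in $\xi$, with exponent $\delta^2\min\{\alpha\delta,\gamma\}/(7\beta^3d)$.*

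*Proof.* Primes indicate the data at $(\lambda',\mu')$. Since $A$ is bounded, it suffices to consider small $\tau$. Then
$$\varepsilon:=m\mathscr H(K,K')^\delta+\max_i\sup_{A\times A}|f_i-f_i'|\le C\tau^{\min\{\alpha\delta,\gamma\}}\le1 .$$

**Step 1. We show that $\mathscr H(S,S')\le C\varepsilon^{1/\beta}$.** Let $x\in S$, and let $\tilde x$ be a nearest point to $x$ in $K'$. Lemma 3.3(b), applied to $\tilde x$ in the primed problem, gives $x'\in S'$ with
$$f_i(x',x)\ge\tfrac h4\|x'-\tilde x\|^\beta-\varepsilon,\qquad i=1,2 .$$
If the right side is nonpositive, then $\frac h4\|x'-\tilde x\|^\beta\le\varepsilon$. Otherwise, (A3′) gives $f_i(x,x')\le0$ for both $i$. A nearest point $y$ to $x'$ in $K$ then satisfies $\frac h4\|x-y\|^\beta\le\varepsilon$, by Lemma 3.3(a). In both cases,
$$\|x-x'\|\le(4\varepsilon/h)^{1/\beta}+(\varepsilon/m)^{1/\delta}\le C\varepsilon^{1/\beta}.$$
The claim follows by symmetry.

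**Step 2. A stable coordinate on $S$.** For $x\in S$, put $\ell_0(x)=0$ and
$$\ell_k(x)=\sup\Big\{\sum_{j=1}^k\|x_j-x_{j-1}\|\ \Big|\ x_0\preceq\dots\preceq x_k\preceq x\Big\},\qquad\Phi(x)=\sum_{k\ge1}\frac{\ell_k(x)}{k^3}.$$
The series converges because $\ell_k\le kD$. Let $\zeta\ge\mathscr H(S,S')$ and $\zeta^*=\zeta+\big(4(m\zeta^\delta+\varepsilon)/h\big)^{1/\beta}$. We claim that
$$|\Phi(x)-\Phi'(x')|\le4\zeta^*\quad\text{if }x\in S,\ x'\in S',\ \|x-x'\|\le\zeta.\tag{3.14}$$

First suppose that $a\preceq b$ in $S$, $b'\preceq a'$ in $S'$, and $\|a-a'\|,\|b-b'\|\le\zeta$. Lemma 3.3(c) gives
$$f_1(a,b')\ge\tfrac h4\|a-b\|^\beta-m\zeta^\delta,\qquad f_1(b',a)\ge\tfrac h4\|a'-b'\|^\beta-m\zeta^\delta-\varepsilon .$$
One of the left sides is nonpositive. Hence $\|a-b'\|\le\zeta^*$.

Now take a chain $x_0\preceq\dots\preceq x_k\preceq x_{k+1}=x$. Choose $x_j'\in S'$ within $\zeta$ of $x_j$, with $x_{k+1}'=x'$. Let $x_j''$ be the least of $x_j',\dots,x_{k+1}'$. The points $x_j''$ form a chain ending at $x'$, and the preceding paragraph gives $\|x_j-x_j''\|\le\zeta^*$. Thus $\ell_k(x)\le\ell_k'(x')+2k\zeta^*$. Symmetry and summation prove (3.14). Taking equal parameters in (3.14) shows that $\Phi$ is continuous.

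**Step 3. Strict increase of $\Phi$.** Let $x\prec y$ and $s=\|x-y\|$. We have
$$\ell_k(y)\ge\ell_k(x),\qquad\ell_{k+2}(y)\ge\ell_k(x)+s,\qquad\ell_{2k}(x)\le ks/4+DP(s/8).$$
For $k_0=\lfloor4DP(s/8)/s\rfloor+1$, the last inequality gives $\ell_{2k_0}(x)<k_0s/2$. So some $k\in\{1,\dots,k_0\}$ satisfies $\ell_{2k}(x)-\ell_{2k-2}(x)\le s/2$, and then $\ell_{2k}(y)-\ell_{2k}(x)\ge s/2$. By Lemma 3.4,
$$\Phi(y)-\Phi(x)\ge\frac{s}{16k_0^3}\ge c\exp(-Cs^{1-\beta/\delta}).\tag{3.15}$$
If $\dim X=d$, the last expression can be replaced by $cs^{4+3d\beta/\delta}$, and hence by $cs^{7d\beta/\delta}$.

**Step 4. The selections.** The function $\Phi$ is continuous, strictly increasing and zero at the least element. It therefore maps the connected compact set $S$ bijectively onto $[0,\max\Phi]$. Define $\Pi_\xi=\Phi^{-1}(\xi\max\Phi)$.

Take $\zeta=C\varepsilon^{1/\beta}$ from Step 1, so that $\zeta^*\le C\varepsilon^{\delta/\beta^2}$. By (3.14), $|\max\Phi-\max\Phi'|\le4\zeta^*$. Choose $x'\in S'$ within $\zeta$ of $\Pi_\xi$. Then
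$$|\Phi'(x')-\Phi'(\Pi_\xi')|\le8\zeta^*\le C\tau^{\delta\min\{\alpha\delta,\gamma\}/\beta^2}.$$
For small $\tau$, (3.15) gives $\|x'-\Pi_\xi'\|\le C(\log(1/\tau))^{-\delta/(\beta-\delta)}$. Its finite-dimensional version gives the stated power of $\tau$. Adding $\|x'-\Pi_\xi\|\le\zeta$ preserves both bounds. □

**Corollary 3.2.** *For $\beta=2$ and $\delta=1$, Theorem 3.3 gives the modulus $\omega_1$. It cannot be replaced by $\omega_r$ for any $r>1$, even if $K$ is constant, the components are strongly convex and $\gamma=1$.*

*Proof.* Choose $q>2$ with $q/(q-2)<r$, and take the map $u$ of Theorem 3.1. It satisfies (A4) with $\gamma=1/(2q)$. To obtain $\gamma=1$, identify $\mu$ with the indicator function of $[0,\mu]$ in $L^{2q}(0,1)$. Distances become $|\mu-\mu'|^{1/(2q)}$. Since $\omega_r(\tau^{1/(2q)})\le C\omega_r(\tau)$, there are still only two $\omega_r$-continuous selections, and they do not cover the arcs $S(\mu)$. □

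## 4. Concluding Remarks

The representation of the solution map by Hölder branches in [1] does not extend to all monotone problems with separately strongly quasiconvex criteria. It can fail for two criteria and a real parameter while the solution sets remain Hölder stable. The obstruction lies in the solution map itself, so it applies equally to linear and nonlinear scalarizations. For two quasimonotone Lipschitz criteria that are strongly quasiconvex of order two in a Hilbert space, the best modulus in the scale $\omega_r$ is $1/\log(2+1/\tau)$.

Some questions are left open.

- We have not determined the best power of the logarithm within the monotone class.
- We do not know whether a single monotone problem with $\beta=2$ and $\delta=1$ can exclude all Hölder exponents.
- In $\mathbb R^d$, with the data exponents of Theorem 3.2, the best guaranteed exponent of the branches lies between the orders $d^{-1}$ and $d^{-1/3}\log d$.
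- Our monotone examples are not claimed to be convex-like, and the positive result is proved only for two criteria.
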